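# Nonsmooth Quasi-Variational-like Inequalities with Weakly Lower Semicontinuous Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalarized Stampacchia and Minty quasi-variational-like inequalities on a weakly compact convex subset of an arbitrary Banach space. The constraint map is weakly lower semicontinuous, with nonempty closed convex values and a weakly closed fixed point set. Its graph need not be closed and its domain need not be metrizable. The kernel is continuous and satisfies a convex hull condition. The Clarke bifunctions are assumed weakly upper semicontinuous, which is automatic on norm compact sets. We solve the Stampacchia problem without monotonicity and the Minty problem under dense pseudomonotonicity. Coercive versions contain corrected forms of two theorems of Alshahrani. The main step is to show that every weakly lower semicontinuous self-map of a weakly compact convex set, with nonempty closed convex values, has a fixed point. We also show that this is false for weak\* compact convex sets.

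*2020 Mathematics Subject Classification.* Primary 49J40; Secondary 47H10, 49J52, 46B26, 90C29.

*Keywords.* Quasi-variational-like inequalities, vector quasi-optimization, lower semicontinuous maps, weak compactness, dense pseudomonotonicity, separable reduction.

## 1. Introduction

Scalarization turns a nonsmooth vector optimization problem into variational-like inequalities for Clarke directional derivatives. This approach was developed for a fixed feasible set in [2, 19]. Alshahrani [1] extended it to a feasible set $A(x)$ that depends on the unknown. His existence theorems [1, Theorems 4.2 and 4.4] assume pseudomonotonicity or a dense form of it, a compact coercivity set, and open lower sections of $A$, at least over a segment-dense set. The printed statements need the corrections listed in Remark 2.5.

More general theorems require only lower semicontinuity of $A$, but they add a further assumption. Tan [20] works in locally convex spaces and assumes that $A$ has a closed graph, as do Cotrina and Svensson [8]. Kanzow and Steck [14] work with the weak topology under Mosco-type continuity. Castellani and Giuli [3–5] replace the closed graph by a closed fixed point set, but they work in metric vector spaces. In particular, [5, Theorem 5] solves nonmonotone generalized quasi-variational inequalities when the range of $A$ lies in a norm compact set. This theorem is compared with Tan's in [5, Remark 3.1].

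Metrizability is also assumed in Wu's fixed point theorem for lower semicontinuous maps [21]. It enters through Michael's selection theorem, which fails for nonmetrizable ranges [7]. He and Yannelis [10] avoid it by assuming that suitable submaps with closed graph exist locally.

We show that none of these additional assumptions is needed on a weakly compact convex set $K$ in a Banach space. Let $A$ be weakly lower semicontinuous, with nonempty closed convex values and a weakly closed fixed point set. Let the kernel be continuous and satisfy condition (H) below, and let the Clarke bifunctions be weakly upper semicontinuous. Then the Stampacchia problem is solvable, and so is the Minty problem under dense pseudomonotonicity. Theorems 4.5 and 4.6 prove this in a coercive form. They also allow less continuity of the bifunctions in exchange for more continuity of $A$.

Both theorems rest on the fixed point result in Theorem 4.3. For separable $K$ the weak topology is metrizable, and that result is Wu's. To our knowledge the nonseparable case is new, as is Example 4.12, which shows that it does not extend to all compact convex sets in locally convex spaces.

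Section 2 fixes the notation and states the problems. Section 3 relates them to scalarized quasi-optimization and proves the convexity properties we need. Section 4 contains the existence results and the examples, and Section 5 concludes.

## 2. Notation, Background and Formulations

Let $X$ and $Y\neq\{0\}$ be real Banach spaces. Let $C\subset Y$ be a closed convex pointed cone with nonempty interior and dual cone $C^*$. The letter $\omega$ always denotes an element of $C^*\setminus\{0\}$.

Throughout, $K\subseteq X$ is nonempty and convex, and $f$ is a locally Lipschitz map from an open set containing $K$ into $Y$. The map $A:K\to2^K$ has nonempty convex values that are closed in $K$, and
$$E=\{x\in K:x\in A(x)\}.$$

The kernel $\eta:K\times K\to X$ is norm continuous, which is how we read the upper semicontinuity of $\eta$ in [1]. Unless stated otherwise, it satisfies
$$x\in\operatorname{co}\{y_1,\dots,y_m\}\ \Longrightarrow\ 0\in\operatorname{co}\{\eta(y_1,x),\dots,\eta(y_m,x)\}\tag{H}$$
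for all $y_1,\dots,y_m\in K$. This is a vector form of the diagonal convexity conditions of Zhou and Chen [22]. It implies $\eta(x,x)=0$. It holds if $\eta$ is affine in its first argument and vanishes on the diagonal.

For a locally Lipschitz real function $\psi$, the Clarke derivative
$$\psi^\circ(x;d)=\limsup_{u\to x,\ t\downarrow0}\frac{\psi(u+td)-\psi(u)}t$$
is sublinear in $d$ and norm upper semicontinuous in $(x,d)$ [6]. Hence the *Clarke bifunctions*
$$h_\omega(x,y)=(\omega\circ f)^\circ(x;\eta(y,x)),\qquad g_\omega(x,y)=(\omega\circ f)^\circ(y;\eta(y,x))$$
are norm upper semicontinuous on $K\times K$. The Stampacchia and Minty problems of [1] ask for $\bar x\in E$ such that, for every $y\in A(\bar x)$,
$$h_\omega(\bar x,y)\ge0\quad\text{for some }\omega,\tag{NSQVLIP}$$
$$h_\omega(\bar x,y)\ge0\quad\text{for all }\omega,\tag{NSGQVLIP}$$
$$g_\omega(\bar x,y)\ge0\quad\text{for all }\omega,\tag{NMQVLIP}$$
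respectively. A point $\bar x\in E$ is a *weakly efficient solution* of the vector quasi-optimization problem (VQOP) if $f(y)-f(\bar x)\notin-\operatorname{int}C$ for all $y\in A(\bar x)$.

**Definition 2.1** ([1, 2, 15]). The map $f$ is *$C^*$-pseudomonotone at* $x\in K$ if, for every $y\in K$, the inequality $h_\omega(x,y)\ge0$ for one $\omega$ implies $g_{\omega'}(x,y)\ge0$ for all $\omega'\in C^*\setminus\{0\}$. A set $K_0\subseteq K$ is *segment-dense* if each $x\in K$ is a cluster point of $[x,x_0]\cap K_0$ for some $x_0\in K_0$. The map $f$ is *densely $C^*$-pseudomonotone* if it is $C^*$-pseudomonotone at every point of a segment-dense set $K_0$.

We write $w$ for the weak topology. We fix a locally convex vector topology $\rho$ on $X$ lying between $w$ and the norm topology. The main case is $\rho=w$. By Mazur's theorem, a convex set has the same closure in all three topologies.

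**Definition 2.2.** Let $Z\subseteq X$. A map $\Phi:Z\to2^X$ is *$(w,\rho)$-lower semicontinuous* if $\{x\in Z:\Phi(x)\cap W\ne\emptyset\}$ is weakly open in $Z$ for every $\rho$-open set $W$. For $\rho=w$, which is the least restrictive case, we call $\Phi$ *weakly lower semicontinuous*.

The next definition lets us treat compact and coercive problems together.

**Definition 2.3.** Let $D\subseteq K$ be weakly compact. A *truncation family with core $D$* is a family $(Z_i,A_i)$, indexed by a nonempty directed set, with the following properties.

- **(T1)** $Z_i$ is nonempty, convex and weakly compact, $D\subseteq Z_i\subseteq K$, and $E\cap Z_i$ is weakly closed.
- **(T2)** $A_i:Z_i\to2^{Z_i}$ is $(w,\rho)$-lower semicontinuous, has nonempty closed convex values, and satisfies $A_i(x)\subseteq A(x)$.
- **(T3)** For $x\in D$, the sets $A_i(x)$ increase with $i$ and their union is norm dense in $A(x)$.

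By the *weakly compact case* we mean that $K$ is weakly compact, $A$ is $(w,\rho)$-lower semicontinuous and $E$ is weakly closed. The single pair $(K,A)$ is then a truncation family with core $K$.

Besides Schauder's fixed point theorem, we use two classical results.

**Lemma 2.4.**

(a) (Fragmentability; see Namioka [17].) *If $G$ is a nonempty subset of a weakly compact set in a Banach space and $\varepsilon>0$, then there is a weakly open set $W$ such that $G\cap W$ is nonempty and has norm diameter less than $\varepsilon$.*

(b) (Michael [16].) *A lower semicontinuous map from a paracompact space to the nonempty closed convex subsets of a Banach space has a continuous selection.*

**Remark 2.5.** The existence theorems of [1] need four corrections. In the examples below, $X=Y=\mathbb R$, $C=[0,\infty)$, and $f$ is linear, hence $C^*$-pseudomonotone. Except in (c), $\eta(y,x)=y-x$.

(a) Theorem 4.2 of [1] needs $E$ to be closed. Take $K=[0,1]$, $f(x)=x$, $A(0)=\{1\}$ and $A(x)=K$ for $x>0$. There is no solution.

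(b) Theorem 4.4 of [1] needs a link between $A$ and $K_0$. Take $K=[0,1]$, $K_0=(0,1)$, $A(x)=\{1\}$ for $x<1/2$ and $A(x)=\{0\}$ otherwise. Then $E=\emptyset$.

(c) Affinity of $\eta$ in the second argument does not suffice in that theorem. Take $K=A(x)=[-1,1]$, $f(x)=x$ and $\eta(y,x)=y(x-y)$. Testing (NMQVLIP) at $y=\pm1$ gives $\bar x\ge1$ and $\bar x\le-1$.

(d) The two points must be interchanged in the coercivity conditions. As printed, both conditions hold for $K=A(x)=[0,\infty)$, $D=\{0\}$ and $f(x)=-x$, where there is no solution.

The corrected statements are recovered in Corollary 4.8.

## 3. Scalarized Quasi-Optimization Problem

For fixed $\omega$, problem (SQOP)$_\omega$ asks for $\bar x\in E$ that minimizes $\omega\circ f$ on $A(\bar x)$. Such a point is weakly efficient for (VQOP), since $\omega$ is positive on $\operatorname{int}C$. The function $\omega\circ f$ is *pseudoinvex* if $h_\omega(x,y)\ge0$ implies $(\omega\circ f)(y)\ge(\omega\circ f)(x)$ for all $x,y\in K$. The following relations are essentially those of [1, Section 3].

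**Proposition 3.1.**

(a) *Let $\bar x\in E$ satisfy $h_\omega(\bar x,y)\ge0$ for a fixed $\omega$ and all $y\in A(\bar x)$. Then $\bar x$ solves* (NSQVLIP). *It solves* (NMQVLIP) *if $f$ is $C^*$-pseudomonotone at $\bar x$, and it solves* (SQOP)$_\omega$ *if $\omega\circ f$ is pseudoinvex.*

(b) *If $\eta$ is affine in its first argument, every solution of* (NMQVLIP) *solves* (NSGQVLIP).

*Proof.* Part (a) follows from the definitions. For (b), let $y\in A(\bar x)$ and $0<t\le1$. Then $y_t=\bar x+t(y-\bar x)\in A(\bar x)$ and $\eta(y_t,\bar x)=t\eta(y,\bar x)$. Hence $(\omega\circ f)^\circ(y_t;\eta(y,\bar x))\ge0$ for every $\omega$. Let $t\downarrow0$ and use upper semicontinuity. □

Define
$$P_\omega(x)=\{y\in K:h_\omega(x,y)<0\},\qquad M(x)=\{y\in K:g_{\omega'}(x,y)<0\text{ for some }\omega'\in C^*\setminus\{0\}\}.$$
Both maps have norm open graphs in $K\times K$.

**Proposition 3.2.** *For all $x\in K$ and all $\omega$, we have $x\notin\operatorname{co}P_\omega(x)$. If $f$ is densely $C^*$-pseudomonotone, then also $x\notin\operatorname{co}(P_\omega(x)\cup M(x))$.*

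*Proof.* Suppose that $x\in\operatorname{co}\{y_1,\dots,y_m\}$ with $y_j\in P_\omega(x)$. By (H), $0=\sum_j\mu_j\eta(y_j,x)$ for some convex coefficients $\mu_j$. Sublinearity gives $0\le\sum_j\mu_jh_\omega(x,y_j)<0$, a contradiction.

For the second assertion, put $R=P_\omega\cup M$. Pseudomonotonicity gives $R(u)=P_\omega(u)$ for $u\in K_0$. Suppose that $x=\sum_j\lambda_jy_j$ is a convex combination of points $y_j\in R(x)$. Choose $x_0\in K_0$ and $t_k\downarrow0$ with $x_k=(1-t_k)x+t_kx_0\in K_0$, and set
$$y_{j,k}=(1-t_k)y_j+t_kx_0\in K.$$
Since $R$ has an open graph, $y_{j,k}\in R(x_k)=P_\omega(x_k)$ for all $j$ and large $k$. But $x_k=\sum_j\lambda_jy_{j,k}$, contrary to the first assertion. □

## 4. Existence Results

We first reduce a lower semicontinuous map to a separable set. It is not enough to make its values meet that set over a dense set of arguments, because without a closed graph this property does not pass to limits. The next lemma overcomes the difficulty.

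Its transfinite argument is modelled on the selection techniques of [12, 13] and uses the device from Stone's proof of paracompactness. The use of such techniques for separable reduction goes back to Fabian and Godefroy [9]. Below, $B(x,r)$ is the open norm ball.

**Lemma 4.1.** *Let $Z\subseteq X$ be weakly compact, and let $\Phi:Z\to2^Z$ be weakly lower semicontinuous with nonempty values. Let $\xi\in X^*$ and $\varepsilon>0$. There are countable sets $N_{\xi,\varepsilon}(z)\subseteq Z$, $z\in Z$, with the following property. If $Q\subseteq Z$ and $x$ lies in the norm closure of $Q$, then some $y\in\Phi(x)$ satisfies*
$$\langle\xi,y\rangle>\sup_{\Phi(x)}\xi-\varepsilon,\qquad\operatorname{dist}\Big(y,\bigcup_{z\in Q}N_{\xi,\varepsilon}(z)\Big)<\varepsilon.$$

*Proof.* We construct relatively weakly open sets $U_\alpha\subseteq Z$ and points $y_\alpha\in Z$ by transfinite recursion. Put $H_\alpha=Z\setminus\bigcup_{\beta<\alpha}U_\beta$, and stop if this set is empty. Otherwise let
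$$G_\alpha=\bigcup_{x\in H_\alpha}\Phi(x),\qquad c_\alpha=\sup_{G_\alpha}\xi.$$
Apply Lemma 2.4(a) to $G_\alpha\cap\{\xi>c_\alpha-\varepsilon\}$. We obtain a weakly open set $W_\alpha\subseteq\{\xi>c_\alpha-\varepsilon\}$ such that $G_\alpha\cap W_\alpha$ is nonempty and has diameter less than $\varepsilon$. Choose $y_\alpha\in G_\alpha\cap W_\alpha$ and put
$$U_\alpha=\{x\in Z:\Phi(x)\cap W_\alpha\ne\emptyset\}.$$
This set is weakly open in $Z$ and meets $H_\alpha$. The sets $H_\alpha$ therefore decrease strictly, so the recursion stops and the $U_\alpha$ cover $Z$.

Let $\alpha(x)$ be the least $\alpha$ with $x\in U_\alpha$. Then $x\in H_{\alpha(x)}$, so any $y$ in the nonempty set $\Phi(x)\cap W_{\alpha(x)}$ satisfies
$$\|y-y_{\alpha(x)}\|<\varepsilon,\qquad\langle\xi,y\rangle>\sup_{\Phi(x)}\xi-\varepsilon.\tag{1}$$

Weakly open sets are norm open. Hence the sets
$$L_k=\{x\in Z:Z\cap B(x,2/k)\subseteq U_{\alpha(x)}\},\qquad k\ge1,$$
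cover $Z$. If $x,x'\in L_k$ and $\|x-x'\|<2/k$, then $x'\in U_{\alpha(x)}$ and $x\in U_{\alpha(x')}$, so $\alpha(x)=\alpha(x')$. Thus $\alpha(\cdot)$ takes at most one value on each set $L_k\cap B(z,1/k)$. It follows that
$$N_{\xi,\varepsilon}(z)=\bigcup_{k\ge1}\{y_{\alpha(x)}:x\in L_k\cap B(z,1/k)\}$$
is countable.

If $x$ lies in the norm closure of $Q$, choose $k$ with $x\in L_k$ and then $z\in Q$ with $\|x-z\|<1/k$. Then $y_{\alpha(x)}\in N_{\xi,\varepsilon}(z)$, and (1) completes the proof. □

**Lemma 4.2.** *Let $Z\subseteq X$ be nonempty, convex and weakly compact. Let $\Phi:Z\to2^Z$ be weakly lower semicontinuous with nonempty closed convex values. There are a nonempty separable closed convex set $S\subseteq Z$ and a compact linear operator $J:X\to\ell_2$, injective on $S$, such that*
$$J(\Phi(x)\cap S)=J(\Phi(x))\qquad\text{for all }x\in S.\tag{2}$$

*Proof.* Start with a singleton $Q_0\subseteq Z$ and $\Xi_0=\{0\}\subseteq X^*$. Given countable sets $Q_n$ and $\Xi_n$, define the next pair as follows.

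- Let $\Xi_{n+1}\supseteq\Xi_n$ be a countable $\mathbb Q$-linear subspace of $X^*$ that contains, for all $z,z'\in Q_n$, a functional $\xi$ with $\|\xi\|\le1$ and $\langle\xi,z-z'\rangle=\|z-z'\|$.
- Let $Q_{n+1}$ be the set of rational convex combinations of points of $Q_n$ and of the sets $N_{\xi,1/m}(z)$, where $z\in Q_n$, $\xi\in\Xi_n$ and $m\ge1$.

Put $Q=\bigcup_nQ_n$ and $\Xi=\bigcup_n\Xi_n$, and let $S$ be the norm closure of $Q$. The set $S$ is separable and convex. By Mazur's theorem it is weakly closed, hence weakly compact.

The set $\Xi$ separates the points of $S$. Indeed, let $x,x'\in S$ with $d=\|x-x'\|>0$, and choose $z,z'\in Q$ within $d/5$ of $x,x'$. The functional chosen for $z,z'$ satisfies $\langle\xi,x-x'\rangle\ge d/5$.

Fix $x\in S$ and $\xi\in\Xi$. Lemma 4.1 gives $y_m\in\Phi(x)$ and $z_m\in Q$ with
$$\|y_m-z_m\|<1/m,\qquad\langle\xi,y_m\rangle>\sup_{\Phi(x)}\xi-1/m.$$
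The sequence $(y_m)$ has a weak cluster point in the weakly compact set $\Phi(x)$. This point is also a weak cluster point of $(z_m)$, so it belongs to $S$. Therefore $\Phi(x)\cap S\ne\emptyset$ and
$$\sup_{\Phi(x)\cap S}\xi=\sup_{\Phi(x)}\xi.\tag{3}$$
Since $Z$ is bounded, (3) extends to every $\xi$ in the norm closure $\overline\Xi$, which is a real linear subspace.

Enumerate $\Xi$ as $(\xi_n)_{n\ge1}$, allowing repetitions, and set
$$Jx=\Big(\frac{\langle\xi_n,x\rangle}{2^n(1+\|\xi_n\|)}\Big)_{n\ge1}.$$
This operator is compact, hence weak-to-norm continuous on $Z$, and it is injective on $S$. Its adjoint takes values in $\overline\Xi$. By (3), the nonempty compact convex sets $J(\Phi(x)\cap S)$ and $J(\Phi(x))$ have the same support function. They are therefore equal. □

**Theorem 4.3.** *Let $Z$ be a nonempty weakly compact convex subset of a Banach space. Every weakly lower semicontinuous map $\Phi:Z\to2^Z$ with nonempty closed convex values has a fixed point.*

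*Proof.* Take $S$ and $J$ from Lemma 4.2. Then $J$ is a homeomorphism from $(S,w)$ onto the norm compact convex set $J(S)\subseteq\ell_2$. The map
$$Jx\longmapsto J(\Phi(x)),\qquad x\in S,$$
is therefore lower semicontinuous on $J(S)$. Its values are nonempty, compact and convex, and they lie in $J(S)$ by (2). Michael's and Schauder's theorems give $x\in S$ with
$$Jx\in J(\Phi(x))=J(\Phi(x)\cap S).$$
Since $J$ is injective on $S$, we conclude that $x\in\Phi(x)$. □

To pass to inequalities, we modify the constraint map on its fixed point set, as in [3–5].

**Lemma 4.4.** *Let $(Z_i,A_i)$ be a truncation family with core $D$. Let $R:K\to2^K$ have values that are norm open in $K$, and let $x\notin\operatorname{co}R(x)$ for all $x\in E$. Assume, for every $i$, that*

(i) *the set $\{(x,y)\in Z_i\times Z_i:y\in R(x)\}$ is $(w\times\rho)$-open in $Z_i\times Z_i$;*

(ii) *$A_i(x)\cap R(x)\ne\emptyset$ for all $x\in(E\cap Z_i)\setminus D$.*

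*Then some $\bar x\in E\cap D$ satisfies $A(\bar x)\cap R(\bar x)=\emptyset$.*

*Proof.* Fix $i$, and put
$$E_i=E\cap Z_i,\qquad\Sigma_i=\{x\in E_i:A_i(x)\cap R(x)=\emptyset\}.$$
Let $x\in E_i\setminus\Sigma_i$ and choose $y\in A_i(x)\cap R(x)$. By (i) and (T2), there are a weakly open neighborhood $U$ of $x$ in $Z_i$ and a convex $\rho$-open neighborhood $W$ of $y$ such that
$$Z_i\cap\overline W\subseteq R(u),\qquad A_i(u)\cap W\ne\emptyset\qquad(u\in U).$$
In particular $U$ misses $\Sigma_i$, so $\Sigma_i$ is weakly closed. Moreover, the map
$$\Psi(u)=\overline{A_i(u)\cap W},\qquad u\in U,$$
has nonempty weakly compact convex values contained in $A_i(u)\cap R(u)$. It is weakly lower semicontinuous, because $\Psi(u)$ meets a weakly open set $V$ exactly when $A_i(u)$ meets $V\cap W$.

Suppose that $\Sigma_i=\emptyset$. Cover the weakly compact set $E_i$ by finitely many such neighborhoods $U_j$, with associated maps $\Psi_j$. Take a subordinate weakly continuous partition of unity $(\beta_j)$ on $E_i$, and define
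$$\Phi(x)=\begin{cases}\displaystyle\sum_{j:\,\beta_j(x)>0}\beta_j(x)\Psi_j(x),&x\in E_i,\\[2mm] A_i(x),&x\in Z_i\setminus E_i.\end{cases}$$
Each $\Phi(x)$ is a nonempty weakly compact convex subset of $A_i(x)$.

The restriction of $\Phi$ to $E_i$ is weakly lower semicontinuous. Near a given $x$, the summands with $\beta_j(x)>0$ can be approximated by lower semicontinuity of $\Psi_j$. The remaining summands are small in norm, since their weights tend to zero and $Z_i$ is bounded. As $E_i$ is weakly closed, $\Phi\subseteq A_i$, and $A_i$ is weakly lower semicontinuous, $\Phi$ is weakly lower semicontinuous on all of $Z_i$.

Theorem 4.3 gives $x\in\Phi(x)\subseteq A(x)$. Then $x\in E_i$, and so $x\in\operatorname{co}R(x)$, a contradiction. Thus $\Sigma_i\ne\emptyset$.

By (ii) and (T3), the sets $\Sigma_i$ form a decreasing family of nonempty weakly closed subsets of $D$. Let $\bar x$ belong to all of them. The relatively open set $R(\bar x)$ misses $\bigcup_iA_i(\bar x)$, so it misses $A(\bar x)$ by (T3). □

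We can now state the main results. The first needs no monotonicity.

**Theorem 4.5.** *Let $(Z_i,A_i)$ be a truncation family with core $D$, and fix $\omega$. Assume, for every $i$, that*

(i) *$h_\omega$ is $(w\times\rho)$-upper semicontinuous on $Z_i\times Z_i$;*

(ii) *for each $x\in(E\cap Z_i)\setminus D$ there is $y\in A_i(x)$ with $h_\omega(x,y)<0$.*

*Then there is $\bar x\in E$ such that $h_\omega(\bar x,y)\ge0$ for all $y\in A(\bar x)$. This point solves* (NSQVLIP). *It solves* (NMQVLIP) *if $f$ is $C^*$-pseudomonotone on $K$, and it is weakly efficient for* (VQOP) *if $\omega\circ f$ is pseudoinvex. In the weakly compact case, condition* (ii) *is void.*

*Proof.* By Proposition 3.2, Lemma 4.4 applies to $R=P_\omega$. The remaining assertions follow from Proposition 3.1(a). □

**Theorem 4.6.** *Let $(Z_i,A_i)$ be a truncation family with core $D$, and let $f$ be densely $C^*$-pseudomonotone. Assume that every $g_\omega$ is $(w\times\rho)$-upper semicontinuous on every $Z_i\times Z_i$. Assume also one of the following:*

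(a) *$A_i(x)\cap M(x)\ne\emptyset$ for all $i$ and all $x\in(E\cap Z_i)\setminus D$;*

(b) *conditions* (i) *and* (ii) *of Theorem 4.5 hold for some $\omega$.*

*Then* (NMQVLIP) *has a solution. If $\eta$ is affine in its first argument, this solution also solves* (NSGQVLIP). *In the weakly compact case, condition* (a) *holds automatically.*

*Proof.* By Proposition 3.2, Lemma 4.4 applies to $R=M$ in case (a) and to $R=M\cup P_\omega$ in case (b). It gives $\bar x\in E$ with $A(\bar x)\cap M(\bar x)=\emptyset$, which is (NMQVLIP). Then use Proposition 3.1(b). □

For a quasiconvex scalarization, no assumption on derivatives is needed.

**Corollary 4.7.** *In the weakly compact case, suppose that some $\psi=\omega\circ f$ is quasiconvex and $\rho$-upper semicontinuous on $K$. Then* (SQOP)$_\omega$ *has a solution, and hence* (VQOP) *has a weakly efficient solution.*

*Proof.* Being continuous and quasiconvex, $\psi$ is weakly lower semicontinuous on $K$. Apply Lemma 4.4 to $R(x)=\{y\in K:\psi(y)<\psi(x)\}$. □

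We next recover the corrected theorems of [1]. All topological terms in the following statement refer to the norm.

**Corollary 4.8.** *Let $E$ be closed in $K$, and let $f$ be densely $C^*$-pseudomonotone with segment-dense set $K_0$. Then* (NMQVLIP) *is solvable in each of the following cases.*

(a) *Every $A^{-1}(y)$ is open in $K$, and there is a compact convex set $D\subseteq K$ such that $A(x)\cap D\cap M(x)\ne\emptyset$ for all $x\in K\setminus D$.*

(b) *$K$ is closed, $A^{-1}(y)$ is open in $K$ for $y\in K_0$, and $A(x)\cap K_0$ is dense in $A(x)$ for all $x$. There are a compact set $D\subseteq K$, a point $\hat x$ and an $\omega$ such that $\hat x\in A(x)$ and $h_\omega(x,\hat x)<0$ for all $x\in K\setminus D$.*

*Proof.* In case (a), compactness gives a nonempty finite set $F_0\subseteq K$ that meets $A(x)$ for every $x\in D$. For finite $F$ with $F_0\subseteq F\subseteq K$, put
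$$Z_F=\operatorname{co}(D\cup F),\qquad A_F(x)=A(x)\cap Z_F.$$

In case (b), choose $F_0$ and $F$ in the same way inside $K_0$. Put $Z_F=\overline{\operatorname{co}}(D\cup F\cup\{\hat x\})$ and
$$A_F(x)=\begin{cases}\operatorname{co}(A(x)\cap F),&x\in D,\\ \operatorname{co}\big((A(x)\cap F)\cup\{\hat x\}\big),&x\in Z_F\setminus D.\end{cases}$$

In both cases $Z_F$ is norm compact, so the weak and norm topologies agree on it. The map $A_F$ has nonempty closed convex values and open lower sections. We therefore have a truncation family with core $D$, on which all the Clarke bifunctions are upper semicontinuous. Apply the corresponding case of Theorem 4.6. □

**Remark 4.9.**

(a) The semicontinuity assumptions on the bifunctions are automatic on norm compact sets. For $\eta(y,x)=y-x$, they also hold on bounded sets in the following situations.

- If $\omega\circ f=\varphi\circ T$, where $T$ is a compact linear operator and $\varphi$ is locally Lipschitz and Clarke regular, then $h_\omega(x,y)=\varphi^\circ(Tx;Ty-Tx)$ by the chain rule [6], and similarly for $g_\omega$. Both are $(w\times w)$-upper semicontinuous.
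- One may add $\frac12\|Lx\|^2$ to this function, where $L$ is a bounded operator into a Hilbert space, and let $\rho$ be generated by $w$ and the seminorm $\|L\cdot\|$.
- If $f$ is of class $C^1$ and $\rho$ is the norm topology, every $g_\omega$ is $(w\times\rho)$-continuous.

(b) Without coercivity, weak compactness cannot be relaxed among closed convex sets. If such a set $K$ is not weakly compact, James's theorem [11] gives $f\in X^*$ with no minimum on $K$. For $A\equiv K$ and $\eta(y,x)=y-x$, there is no solution.

(c) Condition (H) is necessary if Theorem 4.5 is to hold on all polytopes in $K$. Suppose it fails at $x_0\in K'=\operatorname{co}\{y_1,\dots,y_m\}$. Choose $f\in X^*$ with $\langle f,\eta(y_j,x_0)\rangle<0$ for all $j$. Using an inner product on the span of $K'$, put
$$A(x)=\{y\in K':(y-x_0)\cdot(x-x_0)\le\varepsilon^2\},\qquad x\in K'.$$
This map is lower semicontinuous, since $y=x_0$ satisfies the inequality strictly. Each value contains some $y_j$, and $E=\{x\in K':|x-x_0|\le\varepsilon\}$. For small $\varepsilon$, (NSQVLIP) has no solution.

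Semicontinuity of the bifunctions cannot be replaced by pseudomonotonicity.

**Example 4.10.** Let $K$ be the product of $[0,1]$ and the closed unit ball of $L^2(0,1)$. Define a weakly continuous path by
$$p(a)=0\quad(a\le\tfrac12),\qquad p(a)=(a-\tfrac12)^{-1/2}\mathbf 1_{(0,a-1/2)}\quad(a>\tfrac12).$$
The map $A(a,v)=\{(t,tp(a)):0\le t\le1\}$ is weakly lower semicontinuous, and $E=\{(a,ap(a)):0\le a\le1\}$ is weakly compact.

Take $\eta(y,x)=y-x$ and the smooth convex function $f(t,v)=(t-1)^2+\|v\|^2$. A solution $(a,v)$ of any of the three inequalities would minimize $f$ on $A(a,v)$. The minimum occurs at $t=1$ if $a\le1/2$ and at $t=1/2$ if $a>1/2$. It never occurs at $t=a$, so there is no solution.

For the last two examples, let $\Gamma$ be uncountable and put
$$\Delta=\Big\{u\in[0,1]^\Gamma:\sum_{\gamma\in\Gamma}u_\gamma\le1\Big\}.$$
This is a weakly compact convex subset of $\ell_2(\Gamma)$, and its weak topology is the product topology. We write $e_\gamma$ for the unit vectors. The first example is in the spirit of [7]. It shows that our hypotheses admit constraint maps with neither a weakly closed graph nor local weakly continuous selections.

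**Example 4.11.** The set $H=\{0\}\cup\{e_\gamma/2:\gamma\in\Gamma\}$ is weakly closed. Put $\Phi(u)=\{2u\}$ for $u\in H$ and $\Phi(u)=\Delta$ for $u\in\Delta\setminus H$. Fix $u_0\in\Delta\setminus H$, and set
$$K=\Delta\times\Delta,\qquad A(u,v)=\{u_0\}\times\Phi(u).$$
Then $A$ is weakly lower semicontinuous, and $E=\{u_0\}\times\Delta$ is weakly closed.

However, $A$ has no weakly upper semicontinuous submap with nonempty values on any weak neighborhood of $(0,0)$. Otherwise $\Phi$ would have such a submap $\Psi$ near $0$. After discarding finitely many indices, we may assume that its domain contains all points $e_a/2$ and $(e_a+e_b)/2$. Since $\Psi(e_a/2)=\{e_a\}$, there is a finite set $F_a\subseteq\Gamma$ such that
$$\Psi\big((e_a+e_b)/2\big)\subseteq\{v:v_a>1/2\}\qquad(b\notin F_a).$$
Take a countably infinite set $\Gamma_0$ of indices. Choose $b\notin\Gamma_0\cup\bigcup_{a\in\Gamma_0}F_a$ and then $a\in\Gamma_0\setminus F_b$. Every $v\in\Psi((e_a+e_b)/2)$ has $v_a+v_b>1$, which is impossible in $\Delta$.

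The final example shows that "weak" cannot be replaced by "weak\*". It uses the fact that every point of $\Delta$ is a proper support point, a property studied by Rolewicz [18].

**Example 4.12.** Let $K=\Delta\times[0,1]^\Delta$ with the product topology. This is a weak\* compact convex subset of $\ell_\infty(\Gamma\sqcup\Delta)$. For each $u\in\Delta$, choose $\gamma(u)\in\Gamma$ with $u_{\gamma(u)}=0$. Define
$$A(u,t)=\begin{cases}\{(v,s)\in K:s_u=0\},&t_u\ge\frac12,\\[1mm] \{(v,s)\in K:v_{\gamma(u)}\ge(\frac12-t_u)(1-s_u)\},&t_u<\frac12.\end{cases}$$
The values are nonempty, compact and convex. There is no fixed point: the first case would require $t_u=0$, and the second would require $0\ge(\frac12-t_u)(1-t_u)>0$.

We check that $A$ is lower semicontinuous. First fix $u$. Where $t_u>1/2$, the map $A(u,\cdot)$ is locally constant. Suppose that $t_u\le1/2$ and $(v,s)\in A(u,t)$. For $0<\lambda\le1$, the point $v^\lambda=(1-\lambda)v+\lambda e_{\gamma(u)}$ satisfies
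$$v^\lambda_{\gamma(u)}>(\tfrac12-t_u)(1-s_u).$$
Also, $s_u=0$ if $t_u=1/2$. Hence $(v^\lambda,s)\in A(u,t')$ for all $t'$ near $t$. Since $v^\lambda\to v$ as $\lambda\downarrow0$, the map $A(u,\cdot)$ is lower semicontinuous.

Now let $W$ be a nonempty basic open subset of $K$. It restricts the coordinate $s_u$ only for $u$ in a finite set $F\subseteq\Delta$. If $u\notin F$, then $A(u,t)$ meets $W$ for every $t$: take any point of $W$ and change $s_u$ to $0$ in the first case or to $1$ in the second. Therefore
$$\{(u,t):A(u,t)\cap W=\emptyset\}=\bigcup_{u\in F}\{u\}\times\{t:A(u,t)\cap W=\emptyset\}.$$
This is a finite union of closed sets, so $A$ is lower semicontinuous.

The fixed point set of $A$ is empty, hence closed. With $f=0$, the weak\* analogues of Theorems 4.3, 4.5 and 4.6 all fail. In particular, metrizability cannot simply be deleted from Wu's theorem [21]. Nor can the closed graph in Tan's theorem [20] be replaced by a closed fixed point set in general locally convex spaces.

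## 5. Concluding Remarks

For constraint maps with nonempty closed convex values, weak lower semicontinuity and a weakly closed fixed point set are enough on every weakly compact convex subset of a Banach space. Under condition (H) and the stated semicontinuity of the Clarke bifunctions, they give Stampacchia solutions without monotonicity and Minty solutions under dense pseudomonotonicity. The corrected theorems of [1] are the special case of norm compact truncations with open lower sections.

Our results do not cover the nonclosed values allowed in [4, 5] or the general Brezis pseudomonotone operators of [14]. We have also not characterized the compact convex sets in locally convex spaces on which the conclusion of Theorem 4.3 holds. That class contains all weakly compact convex subsets of Banach spaces, and by Example 4.12 it does not contain all weak\* compact convex sets.
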